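\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\x}{\mathbf{x}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\E}{\mathbb{E}}
\allowdisplaybreaks

\begin{document}

\title{A Pathwise Analysis of Communication-Censored\\
Stochastic Gradient Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the guarantees of Li, Chen, Li, Wu and Ling
for communication-censored distributed stochastic gradient descent
({\bf CSGD}). One descent inequality, valid on every sample path, yields
almost sure convergence, the linear rate and the nonconvex rate. One
application of Markov's inequality controls the uploads. No martingale theory
is used. The almost sure and linear convergence theorems are obtained with
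their original hypotheses and constants. The communication-saving theorem is
false as printed, in two separate ways. We give a counterexample for each and
prove the corrected theorem.
\end{abstract}

\section{Introduction}

\IEEEPARstart{S}{uppose} that $M$ workers, coordinated by a server, seek to
solve
\begin{equation}
\min_{\x\in\mathbb{R}^n} F(\x):=\sum_{m=1}^M F_m(\x),\quad
F_m(\x):=\E f_m(\x;\xi_m),
\end{equation}
where the $\xi_m$ are independent, only worker $m$ can sample gradients of
$f_m$, and the minimum $F^*$ is finite. Stochastic gradient descent (SGD)
spends $M$ uploads per iteration. The CSGD method of Li, Chen, Li, Wu and Ling
\cite{csgd} lets a worker stay silent while its gradient remains close to the
one it last sent. Their main result is that, with growing batches, this
preserves the convergence rate of SGD and lowers the number of uploads. Our
purpose is to prove this by elementary means. All references to \cite{csgd},
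including the corrections, concern its arXiv version.

\subsection{Prior art}

CSGD descends from the deterministic lazily aggregated gradient (LAG) method
\cite{lag}. Two ideas used below come from \cite{lag} and \cite{csgd}: a
Lyapunov function that remembers recent steps, and the use of local smoothness
to keep uploads apart.

The only proof of the CSGD theorems that we know is that of its authors. It
derives a descent lemma with free parameters and then a conditional drift
inequality. It proves a quasi-martingale convergence theorem and identifies
the limit by contradiction. The drift calculation is repeated for SGD and
again for the nonconvex case.

Later analyses treat other algorithms. LASG \cite{lasg} changes the trigger to
avoid growing batches and obtains sublinear rates in expectation. Dong
\cite{dong} bounds the expected number of uploads for a penalty method with
deterministic thresholds. Zhu, Heath and Mitra \cite{zhu} use a Lyapunov
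function with linearly decreasing weights in a short analysis of SAG, SAGA and
IAG. Closest to our aim is the 3PC framework \cite{3pc}, which simplifies the
theory of LAG. It uses exact gradients and a trigger with one step of memory,
and it does not bound the number of uploads.

Like \cite{3pc}, we start from the descent inequality of
\cite[Lemma~2]{page}, which we rederive in two lines. From Friedlander and
Schmidt \cite[Lemma~2.1 and Theorem~2.3]{fs} we take the practice of treating
sampling noise as an arbitrary error and averaging afterwards. The facts about
nonnegative series that we use are standard. What we add is the observation
that these tools reduce the analysis of CSGD to two short deterministic
lemmas.

\subsection{Our contributions}

We first recall the algorithm. At iteration $k\ge1$, worker $m$ forms the
average $\nabla_m^k$ of $B^k$ fresh, independent and unbiased samples of
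$\nabla f_m(\x^{k-1};\xi_m)$. The server holds an older vector
$\hat\nabla_m^{k-1}$, which becomes
\begin{equation}\label{eq:rule}
\hat\nabla_m^k=
\begin{cases}
\nabla_m^k, & \text{if }\|\nabla_m^k-\hat\nabla_m^{k-1}\|^2>\tau^k,\\
\hat\nabla_m^{k-1}, & \text{otherwise}.
\end{cases}
\end{equation}
The first case is an \emph{upload}. With step-size $\alpha>0$, the
\textbf{CSGD update} is
\begin{equation}
\x^k=\x^{k-1}-\alpha\hat\nabla^k,\qquad
\hat\nabla^k:=\sum_{m=1}^M\hat\nabla_m^k .
\end{equation}
For an integer $D\ge1$ and control-sizes $\sigma^k\ge0$, the threshold is
\begin{equation}
\tau^k:=\frac{wH^k+\sigma^k}{M^2},\qquad
H^k:=\frac1D\sum_{d=1}^D\|\hat\nabla^{k-d}\|^2 .
\end{equation}
Throughout, $w=\frac1{60}$ as in \cite{csgd}. The vectors $\x^0$ and
$\hat\nabla_m^0$ are fixed but arbitrary, and $\hat\nabla^j=0$ for $j<0$.
\textbf{SGD} starts from the same data and makes every worker upload at every
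iteration. Its quantities carry a bar.

The paper contributes the following.
\begin{enumerate}
\item[\bf c1)] We derive all convergence statements, for both algorithms and
with or without the Polyak-\L ojasiewicz condition, from one pathwise
inequality.
\item[\bf c2)] We control the noise of all workers at all times by one random
variable. Sparse uploads and the target accuracy then hold on the same event.
\item[\bf c3)] We show that two conditions printed in \cite{csgd} are
insufficient, and we replace them; see Table~\ref{tab}.
\end{enumerate}

\begin{table*}
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|l|l|}
\hline
{\bf Item} & {\bf Printed in \cite{csgd}} & {\bf Proved here}\\ \hline
Almost sure and linear convergence & Theorems 1 and 2
 & same hypotheses and constants\\ \hline
Step-size for sparse uploads
 & $\alpha\le 1/(6\sqrt{5L_{\max}}\,MD)$ (insufficient)
 & $\alpha\le 1/(3\sqrt{10}\,L_{\max}MD)$\\ \hline
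Saving, Polyak-\L ojasiewicz case & $D\ge2$, $K\ge6$ (insufficient)
 & $K\ge(1+1/D)(\ell+1)$, with $\ell$ as in \eqref{eq:ell}\\ \hline
Saving, nonconvex case & $D\ge10$, $K\ge448$ & $D\ge10$, $K\ge75$\\ \hline
\end{tabular}
\vspace{0.2cm}
\caption{Comparison of the statements. Section~\ref{sec:ex} refutes the two
conditions marked insufficient.}
\label{tab}
\end{table*}

\section{Proof development}

This section states the two lemmas. Both hold for arbitrary vectors
$\nabla_m^k$, so probability plays no part in them.

\subsection{Errors and the Lyapunov function}

Define the sampling errors and the total perturbation by
\begin{gather*}
\e_m^k:=\nabla_m^k-\nabla F_m(\x^{k-1}),\qquad
\e^k:=\sum_{m=1}^M\e_m^k,\\
r^k:=\sigma^k+\|\e^k\|^2 .
\end{gather*}
The theorems of \cite{csgd} are stated for the \textbf{Lyapunov function}
$V^k:=F(\x^k)-F^*+W^k$, where
\[
W^k:=\frac{\alpha}{9D}\sum_{d=1}^D(D+1-d)\|\hat\nabla^{k-d+1}\|^2 .
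\]
A term enters this sum with weight $\frac\alpha9$ and loses weight
$\frac{\alpha}{9D}$ at each of the next $D$ iterations. Hence
\begin{equation}\label{eq:W}
W^k-W^{k-1}=\frac\alpha9\big(\|\hat\nabla^k\|^2-H^k\big),\quad
W^{k-1}\le\frac{\alpha D}{9}H^k .
\end{equation}

\subsection{Two consequences of the censoring threshold $\tau^k$}

First, the threshold is small enough to preserve descent.

\begin{lemma}[Pathwise descent]\label{lem:descent}
If $\nabla F$ is $L$-Lipschitz and $\alpha\le\frac1{3L}$, then for all
$k\ge1$,
\begin{multline}\label{eq:descent}
V^k+\frac\alpha2\|\nabla F(\x^{k-1})\|^2
+\frac{2\alpha}9\|\hat\nabla^k\|^2+\frac\alpha{18}H^k\\
\le V^{k-1}+\alpha r^k .
\end{multline}
The same holds for SGD, with $\bar r^k:=\|\bar\e^k\|^2$.
\end{lemma}

The lemma is short because $\langle\nabla F(\x^{k-1}),\hat\nabla^k\rangle$ is
expanded exactly. This produces a negative multiple of $\|\hat\nabla^k\|^2$,
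which pays for both the smoothness term and the new term of $W^k$. In
\cite{csgd} these two terms are estimated separately, and each estimate
reintroduces the threshold. Here $\|\hat\nabla^k\|$ never needs to be
estimated.

Second, the threshold is large enough to keep uploads apart.

\begin{lemma}[Upload spacing]\label{lem:gap}
Let $\nabla F_m$ be $L_m$-Lipschitz and let
$\alpha L_m\le\frac1{3\sqrt{10}\,MD}$. If $1\le j<k\le j+D$ and
\begin{equation}\label{eq:pair}
\|\e_m^j\|^2+\|\e_m^k\|^2\le\frac{\sigma^k}{6M^2},
\end{equation}
then $j$ and $k$ are not successive upload times of worker $m$.
\end{lemma}

\section{Theoretical results}

The assumptions and the numbering of the theorems follow \cite{csgd}. The
appendices contain complete proofs.

\begin{assumption}[Aggregate function]\label{as:global}
$\nabla F$ is $L$-Lipschitz, and
$\E\|\sum_m\nabla f_m(\x;\xi_m)-\nabla F(\x)\|^2\le G^2$ for all $\x$.
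\end{assumption}

\begin{assumption}[Local functions]\label{as:local}
Each $\nabla F_m$ is $L_m$-Lipschitz, and
$\E\|\nabla f_m(\x;\xi_m)-\nabla F_m(\x)\|^2\le G_m^2$ for all $\x$.
\end{assumption}

Put $L_{\max}:=\max_mL_m$. The second assumption implies the first, with
$L=\sum_mL_m\le ML_{\max}$ and $G^2=\sum_mG_m^2$. Given the past, each
sampling error is an average of $B^k$ independent centered vectors. So the two
assumptions give, respectively,
\begin{equation}\label{eq:var}
\E\|\e^k\|^2\le G^2/B^k,\qquad \E\|\e_m^k\|^2\le G_m^2/B^k,
\end{equation}
and likewise for SGD. We use nothing else about the noise.

\subsection{Polyak-\L ojasiewicz case}

\begin{assumption}[Polyak-\L ojasiewicz condition; see \cite{karimi}]
\label{as:pl}
For some $\mu>0$ and all $\x$, $\|\nabla F(\x)\|^2\ge2\mu(F(\x)-F^*)$.
\end{assumption}

Write $\rho:=\mu\alpha/3$.

\begin{theorem}[Almost sure convergence]\label{thm:as}
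Let Assumptions \ref{as:global} and \ref{as:pl} hold, and let
$\alpha\le\min\{\frac3{2D\mu},\frac1{3L}\}$. If $\sum_k\sigma^k$ and
$\sum_k1/B^k$ are finite, then $V^k\to0$ and $F(\x^k)\to F^*$ almost surely.
\end{theorem}

\begin{theorem}[Convergence rate]\label{thm:rate}
In the setting of Theorem \ref{thm:as}, let $B^k\ge B^0(1-\eta_1)^{-k}$ and
$\sigma^k\le\sigma^0(1-\eta_2)^k$, where $B^0>0$ and
$\eta_1,\eta_2\in(\rho,1)$. Then
\[
\E V^k\le C_{\rm CSGD}(1-\rho)^k,\qquad
\E\bar V^k\le C_{\rm SGD}(1-\rho)^k,
\]
where
\begin{align*}
C_{\rm SGD}&:=V^0+\frac{7\alpha(1-\rho)G^2}{3B^0(\eta_1-\rho)},\\
C_{\rm CSGD}&:=C_{\rm SGD}+\frac{10\alpha(1-\rho)\sigma^0}{3(\eta_2-\rho)}.
\end{align*}
The bounds remain true with both $\frac73$ and $\frac{10}3$ replaced by $1$.
\end{theorem}

Complexity is measured in \cite{csgd} through these bounds. For $\nu>0$, the
\textbf{$\nu$-iteration complexity} $K$ of CSGD is the least $k\ge0$ with
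$C_{\rm CSGD}(1-\rho)^k\le\nu$. Its \textbf{$\nu$-communication complexity}
is the number of uploads in iterations $1,\dots,K$. For SGD, the constant
$C_{\rm SGD}$ defines $\bar K$ in the same way, and the number of uploads is
$M\bar K$. The first bound lags behind the second by at most
\begin{equation}\label{eq:ell}
\ell:=\min\{j\in\mathbb{Z}_{\ge0}: C_{\rm CSGD}(1-\rho)^j\le C_{\rm SGD}\}
\end{equation}
iterations. This number does not depend on $\nu$, and it is finite whenever
$C_{\rm SGD}>0$.

For the remaining theorems, fix $\delta\in(0,1)$, $0<\eta_2<\eta_1<1$ and
$\sigma^0,B^0>0$. We keep the schedules of \cite{csgd},
\begin{equation}\label{eq:sched}
\begin{gathered}
B^k\ge B^0(1-\eta_1)^{-k},\qquad \sigma^k=\sigma^0(1-\eta_2)^k,\\
B^0\ge\frac{6M^2(1-\eta_1)\sum_mG_m^2}
{\sigma^0(\eta_1-\eta_2)(1-\eta_2)^D\delta},
\end{gathered}
\end{equation}
and we require
\begin{equation}\label{eq:step}
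\alpha\le\frac1{3\sqrt{10}\,L_{\max}MD}.
\end{equation}
Since $L\le ML_{\max}$, this implies $\alpha\le\frac1{3L}$.

\begin{theorem}[Communication saving]\label{thm:sav}
Let Assumptions \ref{as:local} and \ref{as:pl}, \eqref{eq:sched} and
\eqref{eq:step} hold, with $\alpha\le\frac3{2D\mu}$ and $\eta_2>\rho$. With
probability at least $1-\delta$, all of the following are true.
\begin{enumerate}
\item[(a)] Any two uploads of the same worker are at least $D+1$ iterations
apart.
\item[(b)] $V^k\le C_{\rm CSGD}(1-\rho)^k$ for all $k$. In particular,
$V^K\le\nu$.
\item[(c)] CSGD has strictly smaller $\nu$-communication complexity than SGD
for every $\nu$ such that
\begin{equation}\label{eq:K}
K\ge(1+1/D)(\ell+1).
\end{equation}
\end{enumerate}
\end{theorem}

\begin{remark}
In place of \eqref{eq:step}, \cite{csgd} prints
$\alpha\le1/(6\sqrt{5L_{\max}}\,MD)$. Its proof bounds a squared gradient
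difference using $L_m$ where $L_m^2$ is needed. Repairing that step gives
$\alpha\le1/(6\sqrt5\,L_{\max}MD)$. Condition \eqref{eq:step} allows steps
$\sqrt2$ times as large as this, and it covers the printed range whenever
$L_{\max}\le2$.
\end{remark}

\begin{remark}
In place of \eqref{eq:K}, \cite{csgd} prints $D\ge2$, $K\ge6$. The lag is lost
there through a sign error in the lower bound on $\bar K$. The printed
condition does imply \eqref{eq:K} when $\ell\le3$. This is the case if
$\sigma^0\le\frac3{10}\mu(\eta_2-\rho)V^0$, because then
$C_{\rm CSGD}\le(1+3\rho)C_{\rm SGD}\le(1-\rho)^{-3}C_{\rm SGD}$.
\end{remark}

\subsection{Nonconvex case}

We now drop Assumption \ref{as:pl}. Let
$S:=\sum_{k\ge1}\sigma^k=\sigma^0(1-\eta_2)/\eta_2$ and
\[
N_{\rm CSGD}:=V^0+\tfrac{67}{18}\alpha S,\qquad
N_{\rm SGD}:=V^0+\tfrac7{18}\alpha S .
\]
The proof of \cite[Theorem 4]{csgd} compares the two methods through the
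bounds $6N_{\rm CSGD}/(\alpha T)$ and $6N_{\rm SGD}/(\alpha T)$ on the
smallest squared gradient norm in $T$ iterations. Accordingly, the
$\nu$-iteration complexities are now
\[
K:=\Big\lceil\frac{6N_{\rm CSGD}}{\alpha\nu}\Big\rceil,\qquad
\bar K:=\Big\lceil\frac{6N_{\rm SGD}}{\alpha\nu}\Big\rceil .
\]

\begin{theorem}[Nonconvex case]\label{thm:nc}
Let Assumption \ref{as:local}, \eqref{eq:sched} and \eqref{eq:step} hold.
Almost surely, as $T\to\infty$,
\begin{equation}\label{eq:o}
\min_{1\le k\le T}\|\nabla F(\x^k)\|^2=o\big(\tfrac1T\big),\quad
\min_{1\le k\le T}\|\hat\nabla^k\|^2=o\big(\tfrac1T\big).
\end{equation}
With probability at least $1-\delta$, all of the following are true.
\begin{enumerate}
\item[(a)] Any two uploads of the same worker are at least $D+1$ iterations
apart.
\item[(b)] For all $T\ge1$,
\[
\min_{1\le k\le T}\|\nabla F(\x^k)\|^2\le\frac{6N_{\rm SGD}}{\alpha T}
\le\frac{6N_{\rm CSGD}}{\alpha T}.
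\]
\item[(c)] CSGD has strictly smaller $\nu$-communication complexity than SGD
whenever $D\ge10$ and $K\ge75$.
\end{enumerate}
SGD also satisfies (b) with probability at least $1-\delta$.
\end{theorem}

\section{Numerical examples}\label{sec:ex}

Two examples, both checkable by hand, show that neither printed condition can
be kept. In both, $n=M=1$, $D=2$, $\hat\nabla^0=0$, and gradients are exact.
Thus $G=0$, and the lower bound on $B^0$ holds for every $\delta$ and every
$\eta_1\in(\eta_2,1)$.

\vspace{0.1cm}
{\bf The printed step-size.}
Take $F(x)=40x^2$, $x^0=\frac1{80}$, $\alpha=\frac1{240}$ and
$\sigma^k=\frac14(\frac49)^k$. Then $L=\mu=80$,
$\rho=\frac19<\eta_2=\frac59$, and
\[
\alpha=\frac1{3L}=\frac1{6\sqrt{5L}\,MD}<\frac3{2D\mu},
\]
so the hypotheses of \cite[Theorem 3]{csgd} hold.

We claim that the worker uploads $(\frac23)^{k-1}$ at every iteration $k$. For
$k=1$, this holds because $\nabla_1^1=1$ and $\tau^1=\frac19$. Suppose it holds
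before iteration $k\ge2$, and put $u:=(\frac23)^{k-2}$. The new gradient is
$\frac23u$, and
\[
\tau^k\le\Big(\frac{1+9/4}{120}+\frac4{81}\Big)u^2
<\frac{u^2}9=\Big(\frac23u-u\Big)^2,
\]
which proves the claim. So CSGD makes $K\ge\bar K$ uploads for every $\nu$.
This refutes both conclusions of the printed Theorem 3, and also the spacing
claim of the printed Theorem 4.

\vspace{0.1cm}
{\bf The printed condition $K\ge6$.}
Take $F(x)=x^2/2$, $x^0=1$, $\alpha=\frac1{30}$, $\sigma^0=\frac1{60}$, and any
$\eta_2\in(\rho,1)$, where $\rho=\frac1{90}$. Both the printed step-size
conditions and \eqref{eq:step} hold. Since $C_{\rm SGD}=\frac12$, the choice
$\nu=(1-\rho)/2$ gives $\bar K=1$, so SGD makes one upload.

CSGD uploads at $k=1$. If it is silent for $2\le k\le6$, then $x^6=\frac45$,
and it uploads at $k=7$ because $\frac1{25}>\frac1{30}\ge\tau^7$. It therefore
makes at least two uploads whenever $K\ge7$. As $\eta_2\downarrow\rho$, both
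$C_{\rm CSGD}$ and $K$ tend to infinity. Hence the printed claim stays false
if $6$ is replaced by any other absolute constant.

\section{Conclusions and discussions}

The analysis of CSGD separates into two deterministic lemmas and the
second-moment bounds \eqref{eq:var}. Summing the descent inequality gives
almost sure convergence and the nonconvex rate, and unrolling it gives the
linear rate. The communication guarantees hold after the two corrections
above. As in \cite{csgd}, they compare the uploads made until each method's
bound certifies accuracy $\nu$. They do not compare the first times at which
the two trajectories actually reach that accuracy.

\appendices

\section{Proofs of Lemmas \ref{lem:descent} and \ref{lem:gap}}

\begin{proof}[Proof of Lemma \ref{lem:descent}]
Let $\g:=\nabla F(\x^{k-1})$. In either case of \eqref{eq:rule},
$\|\hat\nabla_m^k-\nabla_m^k\|\le\sqrt{\tau^k}$. Thus
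$\|\hat\nabla^k-\g\|\le M\sqrt{\tau^k}+\|\e^k\|$, and so
\begin{equation}\label{eq:err}
\tfrac12\|\hat\nabla^k-\g\|^2\le M^2\tau^k+\|\e^k\|^2=wH^k+r^k .
\end{equation}
By smoothness and $L\alpha\le\frac13$,
\begin{align*}
F(\x^k)&-F(\x^{k-1})
\le-\alpha\langle\g,\hat\nabla^k\rangle+\frac\alpha6\|\hat\nabla^k\|^2\\
&=-\frac\alpha2\|\g\|^2-\frac\alpha3\|\hat\nabla^k\|^2
+\frac\alpha2\|\hat\nabla^k-\g\|^2 .
\end{align*}
Insert \eqref{eq:err} and add the identity in \eqref{eq:W}. Since
$\frac13-\frac19=\frac29$ and $\frac19-w\ge\frac1{18}$, this gives
\eqref{eq:descent}. For SGD the left side of \eqref{eq:err} is
$\frac12\|\bar\e^k\|^2\le\bar r^k$, so the same lines apply.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:gap}]
Since $k-j\le D$, the Cauchy--Schwarz inequality gives
\[
\|\x^{k-1}-\x^{j-1}\|\le\alpha\sum_{d=1}^D\|\hat\nabla^{k-d}\|
\le\alpha D\sqrt{H^k}.
\]
By \eqref{eq:pair}, $\|\e_m^k-\e_m^j\|^2\le\sigma^k/(3M^2)$. Using
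$(a+b)^2\le\frac32a^2+3b^2$, we obtain
\begin{align*}
\|\nabla_m^k-\nabla_m^j\|^2
&\le\tfrac32(\alpha L_mD)^2H^k+3\|\e_m^k-\e_m^j\|^2\\
&\le\frac{H^k}{60M^2}+\frac{\sigma^k}{M^2}=\tau^k .
\end{align*}
If $j$ is the last upload time before $k$, then
$\hat\nabla_m^{k-1}=\nabla_m^j$, so there is no upload at $k$.
\end{proof}

\section{Proofs of Theorems \ref{thm:as} and \ref{thm:rate}}

\begin{proof}
Assumption \ref{as:pl}, \eqref{eq:W} and $\rho\le\frac1{2D}$ give
\[
\rho V^{k-1}\le\frac\alpha6\|\nabla F(\x^{k-1})\|^2+\frac\alpha{18}H^k .
\]
So Lemma \ref{lem:descent} shows that, on every sample path,
\begin{equation}\label{eq:contract}
V^k\le(1-\rho)V^{k-1}+\alpha r^k .
\end{equation}

{\bf Step 1. Summing.}
By \eqref{eq:var} and monotone convergence,
\begin{equation}\label{eq:sumr}
\E\sum_{k\ge1}r^k\le\sum_{k\ge1}\big(\sigma^k+G^2/B^k\big)<\infty .
\end{equation}
Since $V^k\ge0$, summing \eqref{eq:contract} gives
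$\rho\sum_{k\ge0}V^k\le V^0+\alpha\sum_{k\ge1}r^k$, which is almost surely
finite. Hence $0\le F(\x^k)-F^*\le V^k\to0$ almost surely. This proves
Theorem \ref{thm:as}.

{\bf Step 2. Unrolling.}
Iterating \eqref{eq:contract} gives
\begin{equation}\label{eq:unroll}
V^k\le(1-\rho)^k\Big(V^0+\alpha\sum_{j\ge1}\frac{r^j}{(1-\rho)^j}\Big).
\end{equation}
For $\eta\in(\rho,1)$,
\begin{equation}\label{eq:geo}
\sum_{j\ge1}\Big(\frac{1-\eta}{1-\rho}\Big)^j
=\frac{1-\eta}{\eta-\rho}\le\frac{1-\rho}{\eta-\rho}.
\end{equation}
By \eqref{eq:var}, the last factor in \eqref{eq:unroll} therefore has
expectation at most
\[
V^0+\alpha(1-\rho)\Big(\frac{\sigma^0}{\eta_2-\rho}
+\frac{G^2}{B^0(\eta_1-\rho)}\Big).
\]
For SGD the term containing $\sigma^0$ is absent. This proves
Theorem \ref{thm:rate}.
\end{proof}

\section{Proof of Theorem \ref{thm:sav}}\label{app:sav}

\begin{proof}
{\bf Step 1. One event.}
This step does not use Assumption \ref{as:pl}. Let
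\[
Z:=6M^2\sum_{k\ge1}\sum_{m=1}^M\frac{\|\e_m^k\|^2}{\sigma^{k+D}} .
\]
By \eqref{eq:var} and \eqref{eq:sched},
\[
\E Z\le\frac{6M^2\sum_mG_m^2}{B^0\sigma^0(1-\eta_2)^D}
\cdot\frac{1-\eta_1}{\eta_1-\eta_2}\le\delta .
\]
By Markov's inequality, $Z\le1$ with probability at least $1-\delta$. We work
on this event.

If $1\le j<k\le j+D$, then $\sigma^{j+D}$ and $\sigma^{k+D}$ are at most
$\sigma^k$. Keeping two terms of $Z$ thus gives \eqref{eq:pair}, and Lemma
\ref{lem:gap} proves (a). Also,
$\|\e^k\|^2\le M\sum_m\|\e_m^k\|^2\le\sigma^k/6$, so
\begin{equation}\label{eq:r}
r^k\le\tfrac76\sigma^k\qquad\text{for all }k\ge1 .
\end{equation}

{\bf Step 2. Accuracy and counting.}
Inserting \eqref{eq:r} and \eqref{eq:geo} into \eqref{eq:unroll} proves (b),
as $\frac76\le\frac{10}3$. The definition of $\ell$ gives $K\le\bar K+\ell$. By
(a) and \eqref{eq:K}, the number of uploads of each worker is at most
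\[
\Big\lceil\frac K{D+1}\Big\rceil=K-\Big\lfloor\frac{KD}{D+1}\Big\rfloor
\le K-\ell-1<\bar K .
\]
This proves (c).
\end{proof}

\section{Proof of Theorem \ref{thm:nc}}

\begin{proof}
{\bf Step 1. Rate.}
Summing \eqref{eq:descent} gives
\begin{equation}\label{eq:tele}
\sum_{k\ge1}\Big(\frac12\|\nabla F(\x^{k-1})\|^2
+\frac29\|\hat\nabla^k\|^2\Big)\le\frac{V^0}\alpha+\sum_{k\ge1}r^k .
\end{equation}
The right side is almost surely finite by \eqref{eq:sumr}. Every summable
sequence $a_k\ge0$ satisfies
\[
\frac T2\min_{1\le k\le T}a_k\le\sum_{k>T/2}a_k\to0,
\]
and \eqref{eq:o} follows.

{\bf Step 2. Accuracy and counting.}
By Step 1 of Appendix \ref{app:sav}, both (a) and \eqref{eq:r} hold on an
event of probability at least $1-\delta$. On it, \eqref{eq:tele} gives
\[
\sum_{k\ge0}\|\nabla F(\x^k)\|^2\le\frac{2V^0}\alpha+\frac73S
\le\frac{6N_{\rm SGD}}\alpha,
\]
which proves (b). The same argument applies to SGD, with $Z$ formed from its
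own errors.

Finally,
$\bar K\ge(K-1)N_{\rm SGD}/N_{\rm CSGD}\ge\frac7{67}(K-1)$, and
$\frac7{67}-\frac1{11}=\frac{10}{737}>\frac1{74}$. So for $D\ge10$ and
$K\ge75$, part (a) bounds the uploads of each worker by
\[
\Big\lceil\frac K{11}\Big\rceil\le1+\frac{K-1}{11}
<\frac7{67}(K-1)\le\bar K .
\]
This proves (c).
\end{proof}

\end{document}
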